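# Learning the Cost of Inference Truthfully at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Procurement platforms can make language model providers compete for a user's queries. However, providers learn their costs only by serving queries, so what a query is worth to them depends on how many queries remain. Existing mechanisms therefore fix a horizon or discount factor, settle for weaker incentives, or explore without regard to the bids. In this work, we show that none of these compromises is necessary. We design a platform on which the recommended bids maximize a provider's expected profit from each individual query. They are thus an exact equilibrium for all horizons and all time preferences at once. For any fixed number of providers, the platform has regret $T^{1/2+o(1)}$ after $T$ queries, which is the optimal exponent even without incentives, and the user's payment converges to the competitive price. The recommended bids reflect how fast a provider learns, and we show that beliefs about costs alone cannot suffice. If $N$ providers bid any function of their beliefs about their mean cost and quality, up to the entire posterior, then every exactly truthful platform has regret $\Omega(N^{1/3}T^{2/3})$. This holds even with randomization, unbounded payments and a known horizon, and it is tight up to a logarithmic factor.

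## 1 Introduction

The cost of serving a large language model varies from task to task, and a provider typically discovers it only by doing the work. Rontogiannis, Artola Velasco and Gomez Rodriguez [1] recently proposed a procurement platform for this setting. Providers bid their current cost estimates in a sequence of reverse second-price auctions, while the platform learns which of them meet a quality threshold. The average payment approaches the second-lowest cost among qualified providers at rate $T^{-1/3}$, up to logarithmic factors.

However, bidding the estimate is shown to be optimal there only for a provider who plans for the worst horizon, in which the current query is the last. The authors exhibit a profitable deviation for providers who look further ahead, and they ask for exact equilibria with comparable guarantees.

To see the difficulty, suppose a provider's cost is $0.1$ or $0.9$ with equal probability, one query reveals which, and the going price is $0.4$. Trying one query loses $0.1$ in expectation and earns $0.15$ on each later query. The provider should decline if one query remains and accept if two remain. An efficient platform must let this provider explore, yet it seems impossible to make the provider want to explore without knowing its horizon.

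In this work, we show that it is possible, provided that one changes what providers bid.

- We design a platform that knows neither the horizon nor the providers' priors. On it, no deviation increases a provider's expected profit at *any single step*, even if the provider knows all its competitors' future observations (Theorem 2).
- For fixed $N$, this platform has regret $T^{1/2+o(1)}$, and its payments converge to the competitive price (Theorem 3).
- No exactly truthful platform can approach this rate if providers bid their cost estimates, or any other function of their beliefs about their mean cost and quality. The optimal regret of such platforms is $\tilde\Theta(N^{1/3}T^{2/3})$ (Theorem 5 and Proposition 6).

The main idea is to start each piece of exploration at a random time whose probability grows exponentially. At any step, exploration is then under way in some runs of the platform and finished in many more. We use the finished runs to deliver exactly the benefit that corresponds to the exploration in the others.

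**Further related work.** The dynamic pivot and team mechanisms and their relatives give exact incentives to bidders who learn [2–5]. They optimize for a given discount factor or horizon, which the bidders must share. Non-clairvoyant mechanisms need no knowledge of the future, but they concern values that are independent over time [6]. Mechanisms that learn values from reported feedback offer approximate incentives [7, 8]. In particular, Kandasamy et al. [8] prove a tight $T^{2/3}$ rate for learning allocations and VCG prices together. Their lower bound is statistical and concerns prices. Ours is caused by incentives and places no requirement on prices. We know of no earlier mechanism for learning bidders that is exactly truthful at all horizons and has regret $o(T^{2/3})$.

When bidders know their values and only the platform learns, deterministic truthful mechanisms have regret of order $T^{2/3}$ [9, 10], but randomization restores the square-root rate [11]. Chen et al. [12] study related tradeoffs in procurement. Theorem 5 shows that randomization gives no such escape when bidders report evolving beliefs.

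Several of our tools are classical. Our bids are Gittins indices [13], and their running maxima are Weber's prevailing charges [14]. These ideas have been used in auctions before [2, 15, 16], and Lemma 7 is a version of the amortization argument in [14, 16]. We also use Groves payments [17] and the batch schedule of [18]. Gradually amplified exploration appears in work on incentivized exploration [19, 20], where it maintains an inequality for myopic users. We need exact equalities that survive conditioning on every stage of exploration. Finally, our lower bound starts from Savage's characterization of scoring rules for means [21, 22] and is related in spirit to dynamic belief elicitation [23].

## 2 A Procurement Platform for Unknown Horizons

We use the model of [1], with costs scaled to $[0,1]$ and with priors added so that expected profits are defined.

Each of $N\ge2$ providers has a type $\theta_i$, which is a distribution over cost–score pairs in $[0,1]^2$ with mean cost $c_i$ and quality $q_i$. Types are drawn independently from arbitrary priors. Each provider knows its own prior, and the platform knows none of them. Given $\theta_i$, provider $i$ has an i.i.d. sequence $\omega_i$ of samples, and the $n$-th query it serves yields the $n$-th sample.

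At each step $t$, the providers bid, and the platform selects a provider $I_t$ and pays $\pi_{i,t}$ to each provider $i$. The user pays $\pi_t=\sum_i\pi_{i,t}$. The profit $G_{i,t}$ is $\pi_{i,t}$ minus any cost that $i$ incurs at step $t$. Providers observe the time, their own costs, and all past bids, selections, scores and payments. The platform's random draws are private.

Let $\mathcal Q=\{i:q_i\ge q_{\min}\}$ be the set of qualified providers, and let $c_{(1)}\le c_{(2)}$ be the two lowest mean costs in $\mathcal Q$. As in [1], the user's guarantees concern the event $A=\{|\mathcal Q|\ge2\}$. The regret counts both excess cost and missing quality:

$$\mathrm{Reg}(T)=\mathbb E\Big[\mathbf 1_A\sum_{t\le T}\big((c_{I_t}-c_{(1)})^++(q_{\min}-q_{I_t})^+\big)\Big].$$

We write $\hat c_{i,n}$ and $\hat q_{i,n}$ for the means of provider $i$'s first $n$ costs and scores, and we set $\beta(n)=\sqrt{2\ln(2Nn)/n}$.

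Our platform runs forever, in epochs $e=1,2,\dots$. Each epoch introduces a more accurate auction and gradually collects the bids needed to run it.

**The auction of an epoch.** Let $M=4^e$ and $n_0=\sqrt M$. Define $n_{k+1}=\min\{M,\,n_k+\lceil\sqrt{Mn_k}\rceil\}$ until $n_K=M$. Since $n_k\ge M^{1-2^{-k-1}}$, and $n_k\ge M/2$ implies $n_{k+1}=M$, we have $K=O(\log\log M)$. Set

$$w_k=\frac{n_{k+1}-n_k}{2NM}\quad(k<K),\qquad w_K=1-\sum_{k<K}w_k\ \ge\ 1-\frac1{2N}.$$

Immediately after serving its $n_k$-th query, provider $i$ submits a bid $b_{i,k}\in[0,3]$ for this auction. Queries are counted from step 1, so this may happen before the epoch starts. Together with $b_{i,0}$, the provider submits a quote $v_i\in[0,3]$.

We call the pair $(i,k)$ a *ticket*, and we call it *terminal* if $k=K$. Its price and its fine are

$$\kappa_{i,k}=\max_{l\le k}b_{i,l},\qquad \varphi_{i,k}=2\cdot\mathbf 1\{\hat q_{i,n_l}+\beta(n_l)<q_{\min}\text{ for some }l\le k\}.$$

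To run the auction on a query, the platform independently draws a level $k_j$ for each provider $j$, with $\Pr(k_j=k)=w_k$. The drawn ticket with the lowest price wins, with ties going to the lowest provider number. If $(i,k)$ wins, provider $i$ serves the query and the payments are

$$\pi_i=\min_{l\ne i}v_l-\varphi_{i,k},\qquad \pi_j=\min_{l\ne j}v_l-\kappa_{i,k}\quad(j\ne i).\tag{1}$$

By convention, the auction of epoch $0$ selects a uniformly random provider and pays it $1$.

**Collecting the bids.** Most bids are never needed. Sort the tickets lexicographically by $(\kappa_{i,k},i,k)$, and let $W_d$ be the probability that the ticket in position $d$ wins. The first terminal ticket has a position $d^*\le D:=NK+1$, and $W_d=0$ for $d>d^*$. If the ticket $(i,k)$ is in position $d<d^*$, it wins whenever it is drawn and all other providers draw level $K$. Hence $W_d\ge w_k/2$, and with $H:=4NM$,

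$$HW_d\ \ge\ n_{k+1}-n_k.\tag{2}$$

Call position $d$ *open* if every provider $j$ has served at least $n_{l_j}$ queries, where $l_j$ counts its tickets in the first $\min\{d,d^*\}-1$ positions. Each provider's tickets appear in order of level. So once $d$ is open, the platform can find the first $\min\{d,d^*\}$ tickets by merging the bids it has. It then knows $W_d$ and, if $W_d>0$, the corresponding payments.

Apart from an initial pilot, each step $t$ of the epoch has a *mode* $m_t$.

- In mode *old*, the platform runs the auction of the previous epoch, with fresh draws.
- In mode *forced*, provider $1+(t\bmod N)$ serves the query and is paid $1$.
- In mode $d\in\{1,\dots,D\}$, the platform checks whether the fractional part of $U_d+t/H$ is below $W_d$, where $U_d$ is uniform on $[0,1)$ and drawn once per epoch. If so, the ticket in position $d$ wins and payments follow (1). Otherwise the platform acts as in mode *old*.

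By (2), if position $d<D$ is open, then $H$ consecutive steps in mode $d$ open position $d+1$. Also, $H$ consecutive forced steps open all positions. Algorithm 1 chooses the modes without looking at any bid or score.

> **Algorithm 1.** In each epoch:
>
> 1. *Pilot.* Give $\sqrt M$ queries to each provider in turn, paying $1$ per query.
> 2. Let $J=D\lceil\log_2(DM)\rceil$. Draw independent $\gamma_1,\dots,\gamma_{D-1}\in\{0,\dots,J\}$ with $\Pr(\gamma_d\le j)=(1+1/D)^{j-J}$.
> 3. Run Ramp$(1)$.
>
> Ramp$(d)$ has a fixed length $\Lambda_d$, and Ramp$(D)$ is empty. For $d<D$, Ramp$(d)$ consists of blocks $j=0,\dots,J$, each of $H+\Lambda_{d+1}$ steps:
>
> - *Waiting block* ($j<\gamma_d$): all steps are old.
> - *Seed block* ($j=\gamma_d=0$): $H$ forced steps, then old steps.
> - *Launch block* ($j=\gamma_d\ge1$): $H$ steps in mode $d$, then Ramp$(d+1)$.
> - *Balancing block* ($j>\gamma_d$): independently, step $s$ of the block has mode $l$ with probability $(1-\alpha_{d,l}(s))/D$ for each $l=d,\dots,D$, and is old otherwise.
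>
> The constant $\alpha_{d,l}(s)$ is the probability that step $s$ of a launch block of Ramp$(d)$ has mode $l$, averaged over all the randomness of Ramp$(d+1)$.

## 3 Bidding Truthfully at Every Step

In this section, we describe the recommended bids and show that no time preference gives a provider a reason to depart from them. All proofs are in Appendix A.

A platform, together with its recommended strategies, is **truthful at horizon $T$** if, for all priors, these strategies form a Bayes–Nash equilibrium for the utilities $\mathbb E\sum_{t\le T}G_{i,t}$.

It is **stepwise truthful** if, for all priors, every provider $i$ and every step $t$, the recommended strategy maximizes

$$\mathbb E[\,G_{i,t}\mid\omega_{-i}\,]$$

over all strategies of provider $i$, when the others follow theirs. Deviations may begin at any earlier step and may depend on the time.

A stepwise truthful platform has the same exact equilibrium for all utilities $\mathbb E\sum_t\lambda_{i,t}G_{i,t}$ with summable weights $\lambda_{i,t}\ge0$. This covers known horizons, arbitrary beliefs about an independent unknown horizon, and discounting that differs across providers.

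To define the bids, fix an auction and a provider $i$. Let $\mathcal F_k$ be generated by its first $n_k$ samples, and let $C_{i,k}=c_i+\varphi_{i,k}$. Set $V_{K+1}=0$ and

$$V_k(z)=w_k\big(z-\mathbb E[C_{i,k}\mid\mathcal F_k]\big)+\mathbb E\big[V_{k+1}(z)^+\mid\mathcal F_k\big].\tag{3}$$

This is the value of accepting level $k$ at price $z$, with the option to stop at any later level. The provider bids the unique zero $\Gamma_{i,k}$ of $V_k$, and it quotes $v_i=\mathbb E[C_{i,K}\mid\mathcal F_0]$. These numbers depend only on its own prior and samples.

The bids $\Gamma_{i,k}$ are optimal when all tickets count with their proper weights. A step in mode $d$ uses just one ticket, so on its own it would distort them. The next proposition shows that the distortions cancel exactly.

**Proposition 1.** *Algorithm 1 uses mode $d$ only when position $d$ is open, and all positions are open by the end of the epoch. For every step $t$ after the pilot and every $d\le D$,*

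$$\Pr(m_t=d\mid\gamma_1,\dots,\gamma_{d-1})=\Pr(m_t=D\mid\gamma_1,\dots,\gamma_{d-1}).\tag{4}$$

The conditioning matters because providers see how far exploration has advanced when they bid. The variables $\gamma_1,\dots,\gamma_{d-1}$ capture everything about the schedule that can influence the ticket in position $d$.

**Theorem 2.** *Algorithm 1 is stepwise truthful. Under the recommended strategies, $\mathbb E[G_{i,t}]\ge0$ for every provider $i$ and step $t$.*

The proof shows that, under any strategy, a provider's expected profit at step $t$ is a constant plus a nonnegative combination of its profits in two complete auctions, the old one and the new one. The recommended bids maximize both.

## 4 Reaching the Competitive Price with Near-Optimal Regret

We now turn to the user. Each level of nesting in Algorithm 1 lengthens an epoch by a factor of about $J$, but there are only $O(N\log\log M)$ levels. This keeps the overhead below every power of $T$.

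**Theorem 3.** *Under the recommended strategies, for all priors and all $T\ge16$,*

$$\mathrm{Reg}(T)\le\sqrt T\,(N\log T)^{O(N\log\log T)},$$

*with an absolute implied constant. For fixed $N$, this is $T^{1/2+o(1)}$. All payments $\pi_{i,t}$ lie in $[-3,3]$, and for any fixed priors,*

$$\frac1T\sum_{t\le T}\mathbb E\big[\mathbf 1_A\,|\pi_t-c_{(2)}|\big]\longrightarrow0.$$

Regret $\Omega(\sqrt T)$ is unavoidable even if the platform observes the costs and only one provider's cost is uncertain [24]. Exact truthfulness at every horizon therefore costs nothing in the exponent.

## 5 The Limits of Bidding Cost Beliefs

The bids in (3) depend on how much a provider expects to learn from future queries. In this section, we ask what can be achieved with bids that express only what it currently believes.

A provider's *belief* is the posterior law of $(c_i,q_i)$ given its samples. A recommended strategy is **belief-based** if its bids are a fixed function, the same for all priors, of the public history, private coins, and the provider's current and past beliefs. Examples include bidding the posterior mean, the mean and variance, an optimistic quantile, a posterior sample, or the entire belief. Here we allow any randomized platform whose expected payments are finite.

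Fix a provider $i$ whose scores all equal $1$, and fix the other providers' priors and recommended strategies. Let $\mathcal C\subset[1/4,3/4]$ be a finite set of at least two possible mean costs. Let $\Delta$ be the set of distributions on $\mathcal C$ with full support.

For a list $b=(b_0,\dots,b_{T-1})$ of distributions on $\mathcal C$, let $X(b)$ be the expected number of queries that $i$ serves if it acts as though its belief after $n$ samples were $b_n$. We write $hs$ for the concatenation of two lists.

**Proposition 4.** *Suppose a platform is truthful at horizon $T$ with belief-based strategies. There are a Lebesgue-null set $\mathcal N\subset\Delta$ and functions $X_k$ and $x_n$ such that*

$$X(hs)=X_k(h)+\sum_{n=k}^{T-1}x_n(s_n)$$

*for all $0\le k\le T$, all $h\in\Delta^k$ and all $s=(s_k,\dots,s_{T-1})\in(\Delta\setminus\mathcal N)^{T-k}$.*

Thus the influence of later beliefs cannot depend on earlier ones. If some discouraging early beliefs make the platform stop listening to a provider, then later beliefs must have little influence after encouraging ones too. This rules out efficient adaptive exploration.

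**Theorem 5.** *Let $2\le N\le T$. For every platform that is truthful at horizon $T$ with belief-based strategies, there are priors under which all providers are qualified and*

$$\mathrm{Reg}(T)\ge\frac{N^{1/3}T^{2/3}}{100}.$$

Bids computed from the samples alone, such as empirical means, fare worse. If they are an exact equilibrium for all priors, the regret is at least $T/8$ for some priors (Appendix A.5).

Theorem 5 is matched by a simple platform that uses *stale* estimates. It runs in rounds $n=1,2,\dots$.

1. Each provider serves one query and is paid $1$.
2. The providers with $\hat q_{i,n}+\beta(n)\ge q_{\min}$ are eligible. If there are none, all are eligible.
3. The next $N\lceil\sqrt n\rceil$ queries are sold in a reverse second-price auction among the eligible providers, with ties broken by number. A sole bidder is paid $1$. The auction uses the bid in $[0,1]$ that each provider submitted right after its own $n$-th query, however many it has served since.

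**Proposition 6.** *With posterior mean costs as the recommended bids, this platform is stepwise truthful. For all priors and $T\ge N$, both $\mathrm{Reg}(T)$ and $\mathbb E[\mathbf 1_A\sum_{t\le T}(\pi_t-c_{(2)})^+]$ are $O(N^{1/3}T^{2/3}\sqrt{\log T})$. Payments converge to $c_{(2)}$ as in Theorem 3.*

## 6 Discussion and Limitations

**Methodology.** We address the question of exact equilibria raised in [1] by redesigning the platform. We do not characterize the equilibria of the original one. Our guarantees hold in expectation and assume independent types, with each provider holding a correct prior about its own. The equilibrium need not be unique. In particular, a provider is indifferent about its own quote.

Theorem 5 concerns exact equilibria. Its proof uses priors under which some histories are very rare, so it gives no useful bound for approximate ones.

**Practical considerations.** Theorem 3 is a possibility result. Its overhead is at least exponential in $N$, and its epochs are far too long for deployment. Whether a stepwise truthful platform can achieve regret $\tilde O(\sqrt{NT})$ remains open. Algorithm 1 also makes transfers, possibly negative, to providers that do not serve the query, and we prove no rate for the convergence of its payments. The platform of Proposition 6 pays only the selected provider, and it is the more practical of the two. We have not evaluated either empirically.

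## 7 Conclusions

Exact incentives for providers who learn their costs do not require any knowledge of their horizon, and they are compatible with the optimal regret exponent. What determines the exponent is the content of the bids. It is $1$ for bids computed from the samples alone, $2/3$ for bids computed from beliefs about costs, and $1/2$ for bids that also price future learning.

## A Proofs

We use two facts throughout.

- Given $\theta_i$, provider $i$'s next sample is independent of the decision to select it. Realized costs may therefore be replaced by $c_i$ in expected profits.
- Let $B_{i,n}$ be the event that $|\hat c_{i,n}-c_i|>\beta(n)$ or $|\hat q_{i,n}-q_i|>\beta(n)$. Hoeffding's inequality gives $\Pr(B_{i,n})\le(Nn)^{-4}$.

### A.1 Proof of Proposition 1

Let $\tau_d$ be the last step before Ramp$(d)$ is called. If it is never called, an enclosing ramp has a seed block, and we let $\tau_d$ be the last forced step. In either case, $\tau_d$ and the modes up to $\tau_d$ are determined by $\gamma_1,\dots,\gamma_{d-1}$. These modes are old, forced or smaller than $d$, because balancing blocks occur only after $\tau_D$.

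The pilot opens position 1. A launch block of Ramp$(d)$ opens position $d+1$ in its first $H$ steps, and a seed block opens all positions. By induction, position $d$ is open after step $\tau_d$. This proves the first sentence of the proposition.

Next we claim that, at each step of Ramp$(d)$, the modes $d,\dots,D$ are equally likely. In block $0$ they all have probability zero. For $j\ge1$ we have $\Pr(\gamma_d=j)=\Pr(\gamma_d<j)/D$. So step $s$ of block $j$ has mode $l\ge d$ with probability

$$\Pr(\gamma_d=j)\,\alpha_{d,l}(s)+\Pr(\gamma_d<j)\,\frac{1-\alpha_{d,l}(s)}D=\frac{\Pr(\gamma_d<j)}D,$$

which proves the claim. Applying it to Ramp$(d+1)$ shows that $\alpha_{d,l}(s)$ is the same for all $l>d$.

Now condition on $\gamma_1,\dots,\gamma_{d-1}$. This determines which of three cases holds for step $t$.

- The step lies in Ramp$(d)$. Then (4) follows from the claim.
- The step lies in a balancing block of Ramp$(d')$ with $d'<d$. Then (4) follows from $\alpha_{d',d}=\alpha_{d',D}$.
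- Otherwise its mode is old, forced or smaller than $d$, and both sides of (4) vanish. ∎

### A.2 Proof of Theorem 2

Fix a provider $i$ and an arbitrary strategy for it, and condition on $\omega_{-i}$. This fixes the other providers' bids and quotes in every auction, since they depend only on those providers' samples. Every bid is eventually submitted, because the pilots continue forever.

At a pilot step, the expected profit is nonnegative and does not depend on the strategy. Consider any other step $t$.

Let $y_d$ be provider $i$'s profit, computed with cost $c_i$, if the ticket in position $d$ of the current auction wins. Then $Y=\sum_{d\le D}W_dy_d$ is its profit from that auction, averaged over the draws. Let $Y'$ be the same quantity for the previous auction, and set $Z_d=W_d(y_d-Y')$. Since $\sum_{d\le D}W_d=1$, we have $\sum_{d\le D}Z_d=Y-Y'$.

The variables $W_d$, $Y'$ and $Z_d$ are determined by $c_i$ and the play up to the bids of step $\tau_d+1$. The offset $U_d$ has not been used by then, and it is independent of the modes. Therefore

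$$\mathbb E[G_{i,t}]=g_t+\mathbb E\big[\mathbf 1\{m_t\ne\text{forced}\}\,Y'\big]+\sum_{d\le D}\mathbb E\big[\mathbf 1\{m_t=d\}\,Z_d\big],$$

where the contribution $g_t\ge0$ of the forced mode does not depend on the strategy.

Moreover, $Z_d$ is a function of $\gamma_1,\dots,\gamma_{d-1}$ and of variables that are independent of all the draws generating this epoch's modes. By (4),

$$\mathbb E[\mathbf 1\{m_t=d\}Z_d]=\mathbb E[\mathbf 1\{m_t=D\}Z_d].$$

Summing over $d$ gives

$$\mathbb E[G_{i,t}]=g_t+\mathbb E\big[\mathbf 1\{m_t\notin\{\text{forced},D\}\}\,Y'\big]+\mathbb E\big[\mathbf 1\{m_t=D\}\,Y\big].\tag{5}$$

Now condition further on all the platform's draws and on provider $i$'s private coins. This fixes both indicators and leaves the law of $(\theta_i,\omega_i)$ unchanged. The whole play up to the bid following provider $i$'s $n$-th query is then a function of its first $n$ samples. Hence its bids in each auction are adapted to that auction's filtration $(\mathcal F_k)$.

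By Lemma 8(i), the recommended bids maximize the conditional expectations of both $Y$ and $Y'$. By (5), the platform is stepwise truthful.

Under the recommended strategies, $Y$ and $Y'$ are independent of the modes. Averaging (5) over $\omega_{-i}$ and using Lemma 8(ii) gives $\mathbb E[G_{i,t}]\ge0$. ∎

### A.3 Proof of Theorem 3

Under the recommended strategies, all bids are functions of the samples. By (4), the modes $1,\dots,D$ have a common probability $p_t$ at step $t$. So, given all types and samples, the ticket in position $d$ wins at step $t$ with probability $p_tW_d$. Each step after a pilot is therefore distributed as a fixed mixture of a forced step, the current auction and the previous auction.

Since $\Lambda_d+H\le(J+2)(\Lambda_{d+1}+H)$, we have $H\le\Lambda_1\le(J+2)^DH$. An epoch contains a seed block with probability at most

$$D(1+1/D)^{-J}\le D\,2^{-J/D}\le1/M,$$

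so it has at most $H/M=4N$ forced steps in expectation.

Let $\rho(M)=5(K+1)\beta(M)$ for $M\ge4$, and let $\rho(1)=2$. By Lemma 8(iii), the regret of a complete epoch is at most

$$2N\sqrt M+8N+4NM(J+2)^D\max\{\rho(M),\rho(M/4)\}.$$

An epoch with $M>4$ is preceded by one of length at least $NM$. Hence every epoch started by step $T\ge16$ has $M\le T$. For these epochs, $D=O(N\log\log T)$ and $J+2\le(N\log T)^{O(1)}$, so the bound above is at most $\sqrt M\,(N\log T)^{O(N\log\log T)}$. Summing over $M=4^e\le T$ proves the regret bound.

The range of the payments is immediate from (1). Pilots and forced steps make up $o(T)$ of the first $T$ steps in expectation. Convergence of the payments now follows from Lemma 8(iv). ∎

### A.4 Proof of Proposition 4

Let $\Pi(b)$ be provider $i$'s expected total payment when it acts on the list $b$. For a distribution $y$ on $\mathcal C$, put

$$u(b;y)=\Pi(b)-X(b)\sum_cy(c)\,c.$$

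Let $\delta_c$ be the point mass at $c$. If each $b_n$ is chosen as a function of the first $n$ samples, the provider's expected profit is $\mathbb E[u(b;\delta_{c_i})]$. The list is defined for all $n$, whether or not the platform reaches the $n$-th sample. The function $u$ does not depend on provider $i$'s prior.

Write $a^j$ for $j$ copies of $a$, and $|h|$ for the length of $h$. For $h\in\Delta^k$ and $y\in\Delta$, define

$$g(h;y)=\sum_cy(c)\,u(h\,\delta_c^{T-k};\delta_c),$$

which is affine in $y$. For real $p$, define $f^p(h;y)=u(h;y)$ if $k=T$, and otherwise

$$f^p(h;y)=p\,f^p(hy;y)+(1-p)\,g(hy;y).\tag{6}$$

This is a polynomial in $p$ of degree at most $T-k$. It is the profit of a provider who has acted on $h$, now holds belief $y$, and continues truthfully, when each further sample reveals its mean cost with probability $1-p$ and otherwise reveals nothing.

For $k<T$, $a\in\Delta$ and $0<r<p\le1/2$, define

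$$\Phi(a,y)=\sum_{j=1}^{T-k}r^{j-1}\Big[(p-r)f^p(ha^j;y)+(1-p)g(ha^j;y)\Big]+r^{T-k}u(ha^{T-k};y).\tag{7}$$

Lemma 9 shows that, for every finitely supported distribution $F$ on $\Delta$ with mean $a$, and every $a'\in\Delta$,

$$\int\Phi(a,y)\,dF(y)\ge\int\Phi(a',y)\,dF(y).\tag{8}$$

*Step 1: up to an affine function, $f^p(h;\cdot)$ depends only on $|h|$.* Fix $p\in(0,1/2]$. By (8) and Lemma 10, $\Phi(a,\cdot)-\Phi(a',\cdot)$ is affine. Since $g$ and $u$ are affine in $y$, so is

$$\sum_{j=1}^{T-k}r^{j-1}\big[f^p(ha^j;\cdot)-f^p(ha'^j;\cdot)\big]$$

for every $r\in(0,p)$. This is a polynomial in $r$, so each coefficient is affine.

Thus replacing a final run $a^j$ of a list by another run $a'^j$ changes $f^p$ only by an affine function. Any list can be made constant by such replacements, by repeatedly overwriting its final run with the preceding entry. One more replacement turns it into $o^{|h|}$, for a fixed $o\in\Delta$. Hence

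$$\ell^p_h:=f^p(h;\cdot)-f^p(o^{|h|};\cdot)$$

is affine for all $p\in(0,1/2]$. Being polynomial in $p$, it is affine for every real $p$.

*Step 2: the increments do not depend on the history.* Take $F$ to be a point mass in (8) and let $r\to0$. Using (6), for all $a,y\in\Delta$,

$$p\,f^p(ha;y)+(1-p)g(ha;y)\le f^p(h;y),$$

with equality at $y=a$. Define the affine function

$$\psi^p_{h,a}=p\,\ell^p_{ha}+(1-p)g(ha;\cdot)-\ell^p_h.$$

The inequality says that $\psi^p_{h,a}$ lies below $\Psi^p_k:=f^p(o^k;\cdot)-pf^p(o^{k+1};\cdot)$ and touches it at $a$. So $\Psi^p_k$ is convex, and therefore differentiable almost everywhere on $\Delta$.

Choose $T+1$ distinct values of $p$ in $(0,1/2]$. Let $\mathcal N$ be the null set where one of the corresponding functions $\Psi^p_k$, $k<T$, is not differentiable. For $a\notin\mathcal N$, the supporting hyperplane at $a$ is unique. So for these values of $p$, the function $\psi^p_{h,a}$ is the same for all $h\in\Delta^k$.

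Since $\psi^p_{h,a}$ has degree at most $T$ in $p$, the same holds at $p=1$. That is, $\ell^1_{ha}-\ell^1_h$ is an affine function $\psi_{k,a}$ that depends only on $k$ and $a$.

*Step 3: telescoping.* For $h$ and $s$ as in the proposition,

$$u(hs;\cdot)=u(o^T;\cdot)+\ell^1_h+\sum_{n=k}^{T-1}\psi_{n,s_n}.$$

These affine functions extend to the closed simplex. Take distinct $c,c'\in\mathcal C$, subtract the value at $\delta_{c'}$ from the value at $\delta_c$, and divide by $c'-c$. The left side becomes $X(hs)$, and the right side has the claimed form. ∎

### A.5 Proof of Theorem 5

All scores in this proof equal $1$. Let $R$ be the supremum of $\mathrm{Reg}(T)$ over such priors, and let $k=\lfloor80R/(N-1)\rfloor+1$. If $k>T$, then $R\ge T/80$ and we are done. Otherwise set

$$\varepsilon=\frac1{10\sqrt k},\qquad\mathcal C=\Big\{\tfrac12-\varepsilon,\ \tfrac12+\varepsilon,\ \tfrac34\Big\}.$$

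The *Bernoulli prior* with weights $a\in\Delta$ draws $c\sim a$ and has Bernoulli$(c)$ costs. Its beliefs stay in $\Delta$.

*A list after which the platform rarely continues.* Let provider 1 have constant cost $1/2$. Give each other provider a Bernoulli prior with weight at least $1-1/(10N)$ on $3/4$. If $S_i$ is the number of queries served by $i$, then

$$R\ge\tfrac14\sum_{i\ge2}\mathbb E\big[S_i\mathbf 1\{c_i=3/4\}\big].$$

So some $i\ge2$ has $\mathbb E[S_i\mid c_i=3/4]\le8R/(N-1)<k/10$. Whether $S_i\ge k$ depends on provider $i$'s list only through its first $k$ entries. By Markov's inequality and averaging, some $h^\circ\in\Delta^k$ gives $\Pr(S_i\ge k)\le1/10$. The entries after $h^\circ$ are used only on that event, so for all $s,s'$,

$$|X(h^\circ s)-X(h^\circ s')|\le T/10.\tag{9}$$

*A hard prior.* Keep the other providers' priors, and take $\mathcal N$ from Proposition 4. Give provider $i$ a Bernoulli prior with $a(1/2\pm\varepsilon)\ge2/5$. Its possible beliefs are the images of $a$ under finitely many diffeomorphisms of $\Delta$, so we can choose $a$ such that none lies in $\mathcal N$.

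Write its list of beliefs as $hs$ with $|h|=k$, and fix any $s^\circ\in(\Delta\setminus\mathcal N)^{T-k}$. By Proposition 4,

$$X(hs)=X(hs^\circ)+X(h^\circ s)-X(h^\circ s^\circ).$$

The first term lies in $[0,T]$ and depends on fewer than $k$ samples. The laws of those samples under $c_i=1/2-\varepsilon$ and $c_i=1/2+\varepsilon$ have Kullback–Leibler divergence at most $16k\varepsilon^2=0.16$. By Pinsker's inequality, their total variation distance is below $0.3$. Writing $\mathbb E_\pm$ for expectation given $c_i=1/2\pm\varepsilon$ and using (9),

$$\mathbb E_-S_i-\mathbb E_+S_i\le0.3\,T+0.1\,T.$$

If $c_i=1/2+\varepsilon$, each query given to $i$ has regret at least $\varepsilon$. If $c_i=1/2-\varepsilon$, so does each query not given to $i$, unless another provider also has cost $1/2-\varepsilon$. That exception has probability at most $1/10$. Therefore

$$R\ge\frac{2\varepsilon}5\Big(\mathbb E_+S_i+T-\mathbb E_-S_i-\frac T{10}\Big)\ge\frac{\varepsilon T}5=\frac T{50\sqrt k}.$$

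If $k=1$, then $R\ge T/50$. Otherwise $k\le160R/(N-1)\le320R/N$, which gives $R^3\ge NT^2/800000$. In both cases $R>N^{1/3}T^{2/3}/100$. ∎

*Bids computed from the samples alone.* Suppose instead that the recommended bids are a fixed function of the samples and the public history. Let the other providers have constant cost $1/2$, and let provider $i$ know that its costs are Bernoulli$(c)$.

Acting on a fixed binary sequence $x$ earns $\Pi(x)-cX(x)$. The truthful profit is an average of these numbers with positive weights, so in equilibrium they are all equal. Applying this to $c=1/4$ and $c=3/4$ shows that $X(x)$ is a constant $X$. The two regrets are $(T-X)/4$ and $X/4$, and one of them is at least $T/8$.

### A.6 Proof of Proposition 6

The rounds occur at fixed times, and the expected profit from their first $N$ queries does not depend on the bids. Consider an auctioned query of round $n$, and condition on $\omega_{-i}$ and on provider $i$'s coins. Its bid, its eligibility and the price $z$ it faces are then functions of its first $n$ samples, and the last two do not depend on its strategy.

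Given these samples, its expected profit is $(z-\bar b_{i,n})\mathbf 1\{i\text{ wins}\}$, where $\bar b_{i,n}$ is its posterior mean cost. Bidding $\bar b_{i,n}$ maximizes this, so the platform is stepwise truthful.

Let $\xi_n=\max_i|\bar b_{i,n}-c_i|$. Comparing both terms with $\hat c_{i,n}$ gives

$$|\bar b_{i,n}-c_i|\le2\beta(n)+\mathbf 1_{B_{i,n}}+\Pr(B_{i,n}\mid\text{first $n$ samples}),$$

so $\mathbb E\xi_n=O(\beta(n))$.

On $A$ and outside $\bigcup_iB_{i,n}$, all qualified providers are eligible. An auctioned query then has regret at most $2\xi_n+2\beta(n)$ and price at most $c_{(2)}+\xi_n$. Round $n$ therefore contributes $O(N\sqrt{\ln(2Nn)})$ to both quantities in the proposition. Only $O((T/N)^{2/3})$ rounds start by step $T$, which proves the bounds.

For fixed priors, the probability that $A$ holds and the eligible set differs from $\mathcal Q$ tends to zero. When the eligible set is $\mathcal Q$, the price is within $\xi_n$ of $c_{(2)}$. Since the auctioned queries are all but a vanishing fraction, the payments converge. ∎

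## B Auxiliary lemmas

### B.1 Index bids

We drop the provider's subscript. Conditional expectations in (3) are taken under regular conditional distributions. By backward induction, $V_k$ is continuous and strictly increasing, with $V_k(0)\le0\le V_k(3)$. So $\Gamma_k\in[0,3]$ is well defined. Let $\kappa^*_k=\max_{l\le k}\Gamma_l$.

**Lemma 7** (after [14, 16]). *For every real $z$ and all indicators $\chi_0\ge\dots\ge\chi_K$ adapted to $(\mathcal F_k)$,*

$$\mathbb E\Big[\sum_kw_k(z-C_k)\chi_k\,\Big|\,\mathcal F_0\Big]\le V_0(z)^+=\mathbb E\Big[\sum_kw_k(z-\kappa^*_k)^+\,\Big|\,\mathcal F_0\Big].$$

*Equality holds for the sequence $\chi_k=\mathbf 1\{\kappa^*_k\le z\}$ and for the sequence $\chi_k=\mathbf 1\{\kappa^*_k<z\}$.*

*Proof.* With $\chi_{-1}=1$, backward induction using (3) gives

$$\mathbb E\Big[\sum_{l\ge k}w_l(z-C_l)\chi_l\,\Big|\,\mathcal F_k\Big]\le\chi_kV_k(z)\le\chi_{k-1}V_k(z)^+.$$

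All these inequalities are equalities if, at every level, $\chi_k=\chi_{k-1}$ when $\Gamma_k<z$ and $\chi_k=0$ when $\Gamma_k>z$. Both stated sequences have this property.

It remains to prove, by backward induction, that

$$V_k(z)^+=\mathbb E\Big[\sum_{l\ge k}w_l\big(z-\max_{k\le j\le l}\Gamma_j\big)^+\,\Big|\,\mathcal F_k\Big].$$

Both sides vanish for $z\le\Gamma_k$. For $z>\Gamma_k$, write $V_k(z)=V_k(z)-V_k(\Gamma_k)$ and expand using (3) and the induction hypothesis. The claim follows from the identity $(z-x)^+-(\Gamma_k-x)^+=(z-\max\{\Gamma_k,x\})^+$. ∎

**Lemma 8.** *Consider one run of the auction with parameter $M\ge4$.*

1. *(i) For any fixed bids and quotes of the others, the recommended bids maximize provider $i$'s expected profit among all bids adapted to $(\mathcal F_k)$. Its own quote does not affect its profit.*

*If all providers follow the recommendation, then also:*

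2. *(ii) Each provider's expected profit is nonnegative.*
3. *(iii) The expected regret is at most $5(K+1)\beta(M)$.*
4. *(iv) For fixed priors, the total payment $\pi$ satisfies $\mathbb E[\mathbf 1_A|\pi-c_{(2)}|]\to0$ as $M\to\infty$.*

*Proof.* (i) Let $z_i=\min_{j\ne i}\kappa_{j,k_j}$. By (1), provider $i$'s profit is

$$\min_{j\ne i}v_j-z_i+(z_i-C_{i,k_i})\mathbf 1\{i\text{ wins}\}.\tag{10}$$

Condition on the others' draws. Depending on the tie-breaking, $i$ wins exactly when $\kappa_{i,k_i}\le z_i$, or exactly when $\kappa_{i,k_i}<z_i$. These indicators are adapted and nonincreasing in the level, so Lemma 7 applies.

(ii) By Lemma 7, the last term of (10) has nonnegative expectation. Taking $z=3$ in that lemma gives

$$\mathbb E[\kappa_{j,k_j}\mid\mathcal F_0]=\mathbb E[C_{j,k_j}\mid\mathcal F_0]\le v_j$$

for each $j$. By independence across providers, $\mathbb Ez_i\le\mathbb E\min_{j\ne i}v_j$.

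(iii) Write $C_{\rm win}$, $\kappa_{\rm win}$ and $k_{\rm win}$ for the values at the winning ticket. The equality case of Lemma 7 gives $\mathbb E[(C_{i,k_i}-\kappa_{i,k_i})\mathbf 1\{i\text{ wins}\}]=0$. Summing over $i$,

$$\mathbb EC_{\rm win}=\mathbb E\min_i\kappa_{i,k_i}.\tag{11}$$

Let $B_i=\bigcup_kB_{i,n_k}$ and $B=\bigcup_iB_i$. Put $\eta=\sum_{i,k}\Pr(B_{i,n_k})\le(K+1)/(N^3M^2)$.

Fix $i$ and $z\in[0,3+2\beta(M)]$. Consider the alternative bids

$$b'_k=\hat c_{i,n_k}-\beta(n_k)+\varphi_{i,k}\quad(k<K),\qquad b'_K=\hat c_{i,M}+\beta(M)+\varphi_{i,K},$$

and let $\chi_k=\mathbf 1\{\max_{l\le k}b'_l\le z\}$. Outside $B_i$, two facts hold. First, $z\ge C_{i,k}+2\beta(M)$ implies $\chi_k=1$. Second, $\chi_k=1$ implies $z-C_{i,k}\ge-2\beta(n_k)\mathbf 1\{k<K\}$. Hence, in all cases,

$$(z-C_{i,k})\chi_k\ge\big(z-C_{i,k}-2\beta(M)\big)^+-2\beta(n_k)\mathbf 1\{k<K\}-3\cdot\mathbf 1_{B_i}.$$

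By Lemma 7 and the identity $\min\{z,x\}=z-(z-x)^+$,

$$\mathbb E\min\{z,\kappa_{i,k_i}\}\le\mathbb E\min\{z,C_{i,k_i}+2\beta(M)\}+2\sum_{k<K}w_k\beta(n_k)+3\Pr(B_i).$$

The providers are independent, so we can use this to replace $\kappa_{i,k_i}$ by $C_{i,k_i}+2\beta(M)$ in (11), one provider at a time. Since $n_{k+1}-n_k\le2\sqrt{Mn_k}$, we have $Nw_k\beta(n_k)\le\beta(M)$ for $k<K$. Therefore

$$\mathbb E\big[C_{\rm win}-\min_iC_{i,k_i}\big]\le2(K+1)\beta(M)+3\eta,\tag{12}$$

and the quantity in brackets is nonnegative.

On $A\setminus B$, no qualified provider is fined, so $\min_iC_{i,k_i}\le c_{(1)}$. If the winner is fined, its regret is at most $C_{\rm win}-c_{(1)}$. If it is not, its regret is at most $(C_{\rm win}-c_{(1)})^++2\beta(n_{k_{\rm win}})$.

Finally, $\Pr(k_{\rm win}=k)\le Nw_k$ gives $\mathbb E\beta(n_{k_{\rm win}})\le(K+1)\beta(M)$. Together with (12), the expected regret is at most $4(K+1)\beta(M)+5\eta\le5(K+1)\beta(M)$.

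(iv) Fix $i$ and $k$. Put $a=\hat c_{i,n_k}-\beta(n_k)+\varphi_{i,k}$ and $\zeta=\Pr(B_{i,n_k}\mid\mathcal F_k)$. By (3) and induction,

$$V_k(z)\le w_k\big(z-\mathbb E[C_{i,k}\mid\mathcal F_k]\big)+\sum_{l>k}w_l\,\mathbb E[(z-C_{i,l})^+\mid\mathcal F_k].$$

Since $a-C_{i,l}\le\mathbf 1_{B_{i,n_k}}$ for $l\ge k$, we get $V_k(z)\le w_k(z-a)+\zeta$ for $z\le a$. So $\Gamma_{i,k}\ge a-\zeta/w_k$. Also $\Gamma_{i,k}\le\mathbb E[C_{i,k}\mid\mathcal F_k]\le a+2\beta(n_k)+\zeta$. Thus

$$|\Gamma_{i,k}-C_{i,k}|\le2\beta(n_k)+\zeta/w_k+\mathbf 1_{B_{i,n_k}}.$$

As $\beta$ is decreasing and $w_k\ge1/(2NM)$,

$$\mathbb E\max_{i,k}|\Gamma_{i,k}-C_{i,k}|\le2\beta(\sqrt M)+(2NM+1)\eta\longrightarrow0.$$

Let $C^\infty_i=c_i+2\cdot\mathbf 1\{i\notin\mathcal Q\}$. Outside $B$, we have $C_{i,k}=C_i^\infty$ for all $i$ and $k$ whenever $2\beta(\sqrt M)<q_{\min}-q_j$ for all $j\notin\mathcal Q$. This has probability tending to one. So $\max_k|\kappa_{i,k}-C^\infty_i|\to0$ in probability.

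The quote $v_i$ also converges to $C^\infty_i$, because both $C_{i,K}$ and the $\mathcal F_0$-measurable variable $\hat c_{i,n_0}+\varphi_{i,0}$ converge to it in $L^1$.

It follows that, on $A$ and in probability, $\kappa_{\rm win}\to c_{(1)}$, the winner's fine tends to $0$, and $\sum_j\min_{l\ne j}v_l\to c_{(2)}+(N-1)c_{(1)}$. By (1), the total payment tends to $c_{(2)}$. Payments are bounded, so the convergence holds in $L^1$. ∎

### B.2 Eliciting beliefs

**Lemma 9.** *Inequality (8) holds.*

*Proof.* Let $h=(b_0,\dots,b_{k-1})$. We construct a prior under which, with positive probability, the provider's beliefs follow $h$ and it then faces exactly the choice in (8).

For $c\in\mathcal C$, let $\tilde c=(c-p/2)/(1-p)\in[0,1]$. Choose nonempty finite sets $Z$ and $Z_y$, for $y\in\operatorname{supp}F$, inside $(0,1)$. Take them pairwise disjoint, symmetric about $1/2$, and avoiding the points $\tilde c$. Let $Z$ contain distinct points $z_1,\dots,z_k$. The cost distribution

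$$\theta_{y,c}=r\,\mathrm{Unif}(Z)+(p-r)\,\mathrm{Unif}(Z_y)+(1-p)\,\delta_{\tilde c}$$

has mean $c$. Let $\nu_k$ give it probability $F(y)\,y(c)$.

Under $\nu_k$, the belief about the mean cost is $a$. A sample in $Z$ reveals nothing, a sample in $Z_y$ reveals only $y$, and the sample $\tilde c$ reveals $c$. Suppose the provider acts on $a'$ until its first sample outside $Z$ and is truthful afterwards. Conditioning on $y$, and on the time and kind of that sample, shows that its profit is $\int\Phi(a',y)\,dF(y)$.

We now define $\nu_j$ for $j=k-1,\dots,0$ with three properties:

- its belief about the mean cost is $b_j$;
- updating it on the sample $z_{j+1}$ gives $\nu_{j+1}$;
- every type in its support gives positive probability to each of $z_1,\dots,z_j$.

Let $\tilde\nu$ be the distribution with $\tilde\nu(\theta)\propto\nu_{j+1}(\theta)/\theta(\{z_{j+1}\})$. Let $\theta^{j,c}$ be any cost distribution with mean $c$ and support exactly $\{0,1,z_1,\dots,z_j\}$. With $\lambda=\min_cb_j(c)>0$, set

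$$\nu_j=\lambda\tilde\nu+\sum_c\big(b_j(c)-\lambda\,\tilde\nu\{\theta\text{ has mean }c\}\big)\,\delta_{\theta^{j,c}}.$$

The sample $z_{j+1}$ rules out every $\theta^{j,c}$, so all three properties hold.

Take $\nu_0$ as the prior. With positive probability, the first $k$ samples are $z_1,\dots,z_k$. On this event, the first $k$ beliefs are $h$ and the posterior is $\nu_k$. Consider the deviation that acts on $a'$ as above on this event and is truthful otherwise. It is not profitable, which is (8). ∎

The last lemma is the part of Savage's characterization [21, 22] that we need. We include a proof that assumes no regularity.

**Lemma 10.** *If $\Phi:\Delta\times\Delta\to\mathbb R$ satisfies (8) for all finitely supported $F$, then $\Phi(a_0,\cdot)-\Phi(a_1,\cdot)$ is affine for all $a_0,a_1\in\Delta$.*

*Proof.* Fix $y,y'\in\Delta$ and $\lambda\in[0,1]$, and let $m=\lambda y+(1-\lambda)y'$. Put

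$$\sigma_\pm=\delta_m\pm\big(\lambda\delta_y+(1-\lambda)\delta_{y'}\big).$$

For small $\epsilon>0$, the points $y_j=(a_j-2\epsilon m)/(1-2\epsilon)$, $j=0,1$, lie in $\Delta$. For $s\in[0,1]$, let

$$a_s=(1-s)a_0+sa_1,\qquad F_s=\epsilon\sigma_++(1-2\epsilon)\big((1-s)\delta_{y_0}+s\delta_{y_1}\big).$$

Both $F_s+\epsilon\sigma_-$ and $F_s-\epsilon\sigma_-$ are probability distributions with mean $a_s$. Define

$$P(s)=\int\Phi(a_s,\cdot)\,d\sigma_-,\qquad L(s)=(1-2\epsilon)\big(\Phi(a_s,y_1)-\Phi(a_s,y_0)\big).$$

Applying (8) to both distributions gives

$$\epsilon|P(s)-P(s')|\le\int\big(\Phi(a_s,\cdot)-\Phi(a_{s'},\cdot)\big)\,dF_s.$$

Adding the same inequality with $s$ and $s'$ exchanged,

$$2\epsilon|P(s)-P(s')|\le(s-s')\big(L(s)-L(s')\big).$$

Summing over the partition of $[0,1]$ into $n$ equal intervals yields $2\epsilon|P(1)-P(0)|\le(L(1)-L(0))/n$. Letting $n\to\infty$ gives $P(0)=P(1)$. Since $y$, $y'$ and $\lambda$ were arbitrary, the difference $\Phi(a_0,\cdot)-\Phi(a_1,\cdot)$ is affine. ∎
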